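\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{asmp}{Assumption}
\newtheorem{remark}{Remark}

\title{A Direct Proof of Uniqueness in the Mean Field Game\\ of Relative Arbitrage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Yang and Ichiba that their
mean field game of relative arbitrage has a unique equilibrium. We work under
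their standing hypotheses: capitalizations and trading volumes have Lipschitz
coefficients, share one market price of risk, and remain positive from every
positive initial state. We show that the benchmark then cannot be outperformed,
so the only best response is to replicate it. The equilibrium condition becomes
a linear equation, whose solution is the market portfolio. The proof needs no
Cauchy problem, martingale representation or contraction estimate, and it
removes the gradient, smoothness, stability and smallness conditions of the
original theorem. We add a formula for equilibria in complete markets that need
not be Lipschitz. In the Lipschitz model, we also deduce the convergence of
finite player games driven by the same noise.
\end{abstract}

\section{Introduction}

We study a continuum of fund managers who are measured against both the market
and each other. Their benchmark gives weight $\delta\in(0,1]$ to the total
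capitalization and weight $1-\delta$ to their average wealth. A manager with
preference $c$ looks for the least capital with which she can be sure of holding
$e^c$ times the benchmark at time $T$. The managers' average positions enter the
drift and the volatility of the stocks, so their choices change the market in
which they trade.

This game was introduced by Yang and Ichiba \cite{YI}. They describe the best
response through the minimal solution of a Cauchy problem
\cite[Theorem 4.1]{YI}. Their main result \cite[Theorem 4.2]{YI} is that the
equilibrium is unique. It assumes Lipschitz coefficients, drifts of gradient
form, smoothness of a Feynman--Kac functional, and a stability estimate with
constant $M$ for the deflated market (Assumptions 1--4 there), together with
\begin{equation}\label{eq:small}
 \frac{1-\delta^2}{\delta}\,\overline{e^c}\in(0,1),\qquad
 M<x_0\,\frac{\delta-(1-\delta^2)\overline{e^c}}{1-(1-\delta)\overline{e^c}}.
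\end{equation}
Here $\overline{e^c}=\E[e^c]$ and $x_0$ is the initial total capitalization. The
proof constructs a nonlinear operator on value functions and bounds its
Lipschitz constant.

In this work we compute the equilibrium instead. We keep the market model of
\cite{YI}, in which the state stays positive and has a single market price of
risk, and of the four assumptions we keep only the Lipschitz condition.
Theorem~\ref{thm:main} shows that in every equilibrium all investors hold the
market portfolio. If they start with the least sufficient capital, their wealth
is
\[
 V(t)=\frac{\delta e^c}{1-(1-\delta)\overline{e^c}}\;X(t),
\]
where the total capitalization $X$ is obtained from one ordinary Lipschitz SDE.

The proof rests on three observations. First, a Lipschitz diffusion that never
leaves the orthant has bounded relative volatilities. Second, this makes the
deflated benchmark a true martingale, so the best response is the benchmark's
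own portfolio $\Pi$. Third, $\Pi$ is a mixture of the market portfolio
$\mathbf m$ and the investors' portfolio, so if the investors hold $\Pi$, then
$\Pi=\mathbf m$. None of these steps depends on how the market reacts to the
investors, which is why that reaction never has to be estimated. The diagram
shows the whole argument.
\[
\begin{array}{ccc}
\text{Lipschitz, positive system}&
\xrightarrow{\ \text{Lemmas \ref{lem:bdry}, \ref{lem:mart}}\ }&
\text{deflated benchmark is a martingale}\\[4pt]
&&\Big\downarrow{\scriptstyle\ \text{Theorem \ref{thm:best}}}\\[8pt]
\text{unique equilibrium }\pi=\mathbf m&
\xleftarrow{\quad\text{Theorem \ref{thm:main}}\quad}&
\text{unique best response }\pi=\Pi
\end{array}
\]
In particular, the hypotheses of \cite[Theorem 4.2]{YI} exclude arbitrage
relative to the benchmark. Since such arbitrage motivates the model, we also
treat complete markets that may contain it. There,
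Proposition~\ref{prop:general} gives a formula for any equilibrium with least
capital, and deduces uniqueness from a stability estimate.

\subsection{Related work}

\noindent\textbf{Relative arbitrage and martingale criteria}
Fernholz and Karatzas \cite{FK} characterize optimal arbitrage relative to the
market, and relate it to the loss of mass of a deflator at the boundary of the
orthant. Our two lemmas use known ideas, and we prove both in full. The boundary
conditions behind Lemma~\ref{lem:bdry} are the classical necessary conditions
for stochastic invariance; see \cite[Lemma B.1]{FM}. Lemma~\ref{lem:mart} is an
instance of Khasminskii's Lyapunov method \cite{Kh}. General criteria for the
martingale property in terms of non-exit can be found in \cite{Ruf,Cr,BX}.

\smallskip
\noindent\textbf{Games with relative performance}
The only earlier proof of the uniqueness theorem that we know is the one in
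\cite{YI}; the finite player version is studied in \cite{IY}. B\"auerle and
G\"oll \cite{BG} hedge the competitors' average wealth and so reduce a utility
game to linear equations. Our last step follows this idea. Becherer, Hesse and
Tangpi \cite{BHT} solve a superhedging mean field game by reducing it to a
single-agent problem. In these two papers the market is free of arbitrage by
assumption and does not react to the players. Our contribution is to notice that
the hypotheses of \cite{YI} allow a linear reduction in spite of the feedback.

\subsection{Organization}
Section~\ref{sec:model} sets up the model, and Section~\ref{sec:ra} the problem
of one investor. Section~\ref{sec:mfg} states the main theorem and compares it
with \cite{YI}. Section~\ref{sec:finite} treats finite player games, and
Section~\ref{sec:disc} comments on the hypotheses. The entire proof of the main
theorem is in Appendix~\ref{app:main}. It uses only It\^o calculus and the basic
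theory of Lipschitz SDEs \cite{KS}. The two supplementary results are proved in
Appendix~\ref{app:more}.

\subsection{Notations}
We write $\R_+=(0,\infty)$ and $D=\R_+^n\times\R_+^n$. A prime denotes
transposition, a single subscript on a matrix selects a row, and $\|\cdot\|$ is
the supremum norm.

\begin{center}
\begin{tabular}{lll}
\toprule
\textbf{Symbol}&\textbf{Meaning}&\textbf{Section}\\
\midrule
$\cX,\ X,\ \mathbf m$&Capitalizations, their sum, market portfolio&\ref{sec:stocks}\\
$\theta,\ L$&Market price of risk, deflator&\ref{sec:stocks}\\
$V,\ \overline V,\ \cZ$&Wealth, average wealth, trading volume&\ref{sec:inv}\\
$\cV,\ \Pi$&Benchmark and its portfolio&\ref{sec:bench}\\
$J_t,\ u$&Cost of a strategy, optimal cost&\ref{sec:cost}\\
$q,\ \lambda$&$(1-\delta)\overline{e^c}$ and $\delta/(1-q)$&\ref{sec:solve}\\
\bottomrule
\end{tabular}
\end{center}

\section{The Market Model}\label{sec:model}

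Fix $T>0$. The probability space carries an $n$-dimensional Brownian motion $B$
and, independent of it, the type of a representative investor. The type includes
a real preference $c$ with $\overline{e^c}<\infty$. Let $\mathbb F^B$ be the
augmented filtration of $B$, and let $\mathbb F^{MF}$ be its enlargement by the
type at time $0$.

\subsection{Stocks}\label{sec:stocks}
Fix $b:D\to\R^n$, $s:D\to\mathrm{GL}(n)$ and $\mathbf x\in\R_+^n$. Given the
trading volume $\cZ$, the capitalizations $\cX=(X_1,\dots,X_n)'$ solve
\begin{equation}\label{eq:X}
 d\cX=b(\cX,\cZ)\,dt+s(\cX,\cZ)\,dB,\qquad \cX(0)=\mathbf x.
\end{equation}
Put $X=\sum_iX_i$, $x_0=X(0)$ and $\mathbf m=\cX/X$. The rates of return,
volatilities and market price of risk are $\beta_i=b_i/x_i$, $\sigma_i=s_i/x_i$
and $\theta=s^{-1}b$. We omit their argument $(\cX,\cZ)$. The deflator solves
$dL=-L\theta'dB$ with $L(0)=1$.

\subsection{Investors}\label{sec:inv}
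Let $K\subset\{\pi\in\R^n:\sum_i\pi_i=1\}$ be compact and convex. As in the
proof of \cite[Proposition 3.1]{YI}, long-only portfolios are allowed, that is,
$K$ contains the unit simplex. The set $\mathbb A$ of admissible strategies
consists of the $K$-valued $\mathbb F^{MF}$-progressive processes. A strategy
$\pi$ and an $\cF_0^{MF}$-measurable capital $V(0)=v>0$ produce a positive
wealth process with
\begin{equation}\label{eq:V}
 dV=V\pi'(\beta\,dt+\sigma\,dB),\qquad d(LV)=LV(\pi'\sigma-\theta')\,dB.
\end{equation}
We say that $(v,\pi)$ \emph{generates} $\cZ$ if $\E[v^2]<\infty$ and
\begin{equation}\label{eq:consistent}
 \cZ(t)=\E[V(t)\pi(t)\mid\cF_t^B],\qquad 0\le t\le T.
\end{equation}
The average wealth $\overline V(t)=\E[V(t)\mid\cF_t^B]$ then equals
$\sum_i\cZ_i(t)$.

\subsection{The coupled system}
In \cite{YI} the trading volume solves
\begin{equation}\label{eq:Z}
 d\cZ=\gamma(\cX,\cZ)\,dt+\tau(\cX,\cZ)\,dB.
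\end{equation}
The pair $(\gamma,\tau)$ depends on the strategy, so it may differ from one
equilibrium to another. In each case it is subject to the following conditions.

\begin{asmp}\label{as}\leavevmode
\begin{enumerate}[label=(\arabic*)]
\item The functions $b,s,\gamma,\tau$ are Lipschitz on $D$.
\item We have $\gamma=\tau\theta$, and from every initial point of $D$ the
system \eqref{eq:X}, \eqref{eq:Z} has a $D$-valued solution on $[0,T]$.
\end{enumerate}
\end{asmp}

Part (1) is \cite[Assumption 1]{YI}. Part (2) belongs to the definition of the
market in \cite[Section 2.3]{YI}. Solutions from every point of $D$ are also
what define the value function there, and they appear in
\cite[Assumptions 3 and 4]{YI}.

\begin{lemma}\label{lem:bdry}
Under Assumption~\ref{as} there is a constant $C$ such that, for all
$(x,z)\in D$ and all $i$,
\[
 |s_i(x,z)|\le Cx_i,\qquad |\tau_i(x,z)|\le Cz_i,\qquad b_i(x,z)\ge -Cx_i.
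\]
\end{lemma}

Hence every solution covered by Assumption~\ref{as}, whatever its pair
$(\gamma,\tau)$, belongs to the following class. We prove uniqueness in this
larger class.

\begin{definition}[Market system]\label{def:system}
A market system is a continuous, $\mathbb F^B$-adapted, $D$-valued process
$Y=(\cX,\cZ)$ that satisfies \eqref{eq:X} and
\begin{equation}\label{eq:Y}
 dY_j=Y_j\,\eta_j(t)\,(\theta\,dt+dB),\qquad j=1,\dots,2n,
\end{equation}
for some bounded $\mathbb F^B$-progressive row vectors $\eta_j$.
\end{definition}

\section{Arbitrage relative to the market and the other investors}\label{sec:ra}

Throughout this section $(\cX,\cZ)$ is a market system.

\subsection{The benchmark}\label{sec:bench}
Fix $\delta\in(0,1]$. The benchmark and its portfolio are
\begin{equation}\label{eq:bench}
 \cV=\delta X+(1-\delta)\sum_{i=1}^n\cZ_i,\qquad
 \Pi=\frac{\delta\cX+(1-\delta)\cZ}{\cV}.
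\end{equation}
The portfolio $\Pi$ is long-only, hence admissible. The next statement
corresponds to \cite[Proposition 3.1]{YI}; we include a proof.

\begin{prop}\label{prop:bench}
If $\cZ$ is generated by some $(v,\pi)$, then
$\cV=\delta X+(1-\delta)\overline V$ is the wealth process of $\Pi$ with initial
capital $\cV(0)$.
\end{prop}

\subsection{The cost of reaching the benchmark}\label{sec:cost}
A single investor takes the market and the benchmark as given. For
$\widetilde\pi\in\mathbb A$ and $t\le T$, let $\widetilde V$ be the wealth of
$\widetilde\pi$ on $[t,T]$ with $\widetilde V(t)=\cV(t)$. The cost
$J_t(\widetilde\pi)$ is the least $\cF_t^{MF}$-measurable $w\in[0,\infty]$ such
that
\begin{equation}\label{eq:target}
 w\,\widetilde V(T)\ge e^c\,\cV(T)\quad\text{a.s.}
\end{equation}
In other words, it is the conditional essential supremum of
$e^c\cV(T)/\widetilde V(T)$. The \emph{optimal arbitrage} is
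\[
 u(T-t)=\operatorname*{ess\,inf}_{\widetilde\pi\in\mathbb A}J_t(\widetilde\pi).
\]
It will be determined by the following fact.

\begin{lemma}\label{lem:mart}
In every market system, the processes $LX_i$ and $L\cZ_i$ are true martingales
on $[0,T]$. Hence so is $L\cV$.
\end{lemma}

\section{The mean field game and its solution}\label{sec:mfg}

\subsection{Equilibrium}

\begin{definition}[Mean field equilibrium]\label{def:mfe}
An equilibrium consists of a market system $(\cX,\cZ)$ and a pair $(v,\pi)$ that
generates $\cZ$ and satisfies $J_0(\pi)=u(T)$. Its equilibrium measure is
$\mu=\mathrm{Law}(V\mid B)$. It is \emph{minimal} if the investors start with
the least sufficient capital, $v=u(T)\cV(0)$.
\end{definition}

Uniqueness in \cite[Definition 4.2]{YI} means that two equilibrium measures with
the same initial law agree almost surely. The proof of \cite[Theorem 4.2]{YI}
concerns minimal equilibria, whose initial wealth is itself an unknown. We cover
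both formulations. Strategies are identified when they agree
$dt\otimes d\mathbb P$-a.e.

\subsection{Best response and uniqueness}\label{sec:solve}

\begin{thm}[Best response]\label{thm:best}
Consider a market system in which $\cZ$ is generated by some $(v,\pi)$. For
every $t\in[0,T]$ we have $u(T-t)=e^c$, and $\Pi$ is the only strategy on
$[t,T]$ that attains this cost.
\end{thm}

Put $q=(1-\delta)\overline{e^c}$ and, when $q<1$, $\lambda=\delta/(1-q)$.

\begin{thm}[Existence and uniqueness of equilibrium]\label{thm:main}
Let $\delta\in(0,1]$, and let Assumption~\ref{as} hold for at least one pair
$(\gamma,\tau)$.
\begin{enumerate}[label=(\roman*)]
\item For every square-integrable initial wealth $v>0$ there is exactly one
equilibrium. With $\kappa=\E[v]/x_0$, it is given by
\begin{equation}\label{eq:sol}
 \pi=\mathbf m,\qquad V=\frac{v}{x_0}\,X,\qquad \cZ=\kappa\cX,
\end{equation}
where $\cX$ is the unique strong solution of
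\begin{equation}\label{eq:closed}
 d\cX=b(\cX,\kappa\cX)\,dt+s(\cX,\kappa\cX)\,dB,\qquad\cX(0)=\mathbf x.
\end{equation}
In particular, the law of $v$ determines $\mu$ almost surely.
\item There is at most one minimal equilibrium. It exists if and only if $q<1$
and $\E[e^{2c}]<\infty$, and then $V=\lambda e^cX$ and
$\kappa=\lambda\overline{e^c}$.
\end{enumerate}
\end{thm}

\begin{remark}[Comparison with \cite{YI}]
By Lemma~\ref{lem:bdry}, any equilibrium considered in \cite[Theorem 4.2]{YI} is
an equilibrium in the sense of Definition~\ref{def:mfe}. So
Theorem~\ref{thm:main} contains that theorem, without its Assumptions 2--4 and
without \eqref{eq:small}. The first condition in \eqref{eq:small} reads
$0<q<\delta/(1+\delta)$, whereas $q<1$ is the exact threshold in (ii).

We also recover the best response formula of \cite[Theorem 4.1]{YI},
\[
 \Phi(\pi)_i=X_iD_{x_i}\log u+\cZ_iD_{z_i}\log u+\Pi_i,
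 \qquad
 u(t,\mathbf x,\mathbf z)=e^c\,\frac{\E^{\mathbf x,\mathbf z}[L(t)\cV(t)]}{\cV(0)}.
\]
Indeed, Lemma~\ref{lem:mart} applied from each initial point gives
$u\equiv e^c$. The formula therefore says that $\Phi(\pi)=\Pi$, which is
Theorem~\ref{thm:best}.
\end{remark}

\subsection{Markets that may contain relative arbitrage}\label{sec:general}

This subsection is not needed for Theorem~\ref{thm:main}. We drop
Assumption~\ref{as} and Definition~\ref{def:system}. Let $\beta$ and $\sigma$ be
$\mathbb F^B$-progressive processes, which may depend on the population in any
way, with $\sigma$ invertible and
$\int_0^T(|\beta|+|\sigma|^2+|\theta|^2)\,dt<\infty$ a.s., where
$\theta=\sigma^{-1}\beta$. We make the market complete by allowing every
$\mathbb F^{MF}$-progressive $\pi$ with $\int_0^T|\sigma'\pi|^2dt<\infty$, the
remaining wealth being held in cash.

The benchmark is $\cV=\delta X+(1-\delta)\overline V$. As before, in a minimal
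equilibrium $v$ is square-integrable and is the least capital from which
$e^c\cV(T)$ can be reached, and $\pi$ reaches it. Set
\[
 \widehat X=LX,\qquad
 h(t)=\frac{\E[\widehat X(T)\mid\cF_t^B]}{\widehat X(t)}\in(0,1],\qquad
 U(t)=\frac{V(t)}{e^c\,\cV(t)}.
\]
Thus $h$ is the optimal arbitrage of \cite{FK} relative to the market alone.

\begin{prop}\label{prop:general}
In the complete market of this subsection, the following hold.
\begin{enumerate}[label=(\roman*)]
\item In every minimal equilibrium we have $q<1$ and
\begin{equation}\label{eq:mobius}
 V=\lambda e^c\,hX,\qquad U=\frac{h}{1-q+qh}.
\end{equation}
\item Consider two families of minimal equilibria, indexed by the same set of
horizons and initial data. Let $U^1,U^2$ be their values $U(0)$, as functions of
the index. Suppose that for some $\Lambda<1-q$ and every index, with horizon
$T'$ and total capitalization $x_0$,
\begin{equation}\label{eq:stable}
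 \E\big|\widehat X^1(T')-\widehat X^2(T')\big|\le\Lambda\,x_0\,\|U^1-U^2\|.
\end{equation}
Then $U^1=U^2$. If this function determines the market, as in
\cite[Assumption 4]{YI}, then the wealth processes also agree.
\end{enumerate}
\end{prop}

The proof in \cite{YI} uses its Assumption 4 in the form \eqref{eq:stable} with
$\Lambda=M/x_0$. The second condition in \eqref{eq:small} then reads
$\Lambda<\delta-q/(1-q)$, which implies $\Lambda<1-q$. (As displayed in
\cite{YI}, that assumption bounds a second moment and gives
$\Lambda=\sqrt M/x_0$. The difference does not affect Theorem~\ref{thm:main},
in which $M$ plays no role.)

\section{Approximation by finite player games}\label{sec:finite}

We return to the setting of Theorem~\ref{thm:main}, with $q<1$ and
$\E[e^{2c}]<\infty$. Fix preferences $c_1,c_2,\dots$ such that the empirical law
of $e^{c_1},\dots,e^{c_N}$ tends to the law of $e^c$ in the Wasserstein distance
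$\cW_2$. Almost every i.i.d.\ sample has this property.

In the $N$-player game, the conditional expectation in \eqref{eq:consistent} is
replaced by the average over the players. Each player computes her cost with the
market system and the benchmark held fixed, as in \cite[Section 3]{IY}. Let
$\mu^N$ and $\nu^N$ be the empirical laws of the paths $V^\ell$ and
$(V^\ell,\pi^\ell)$. Let $\mu$ and $\nu$ be the laws of $V$ and $(V,\pi)$ given
$B$ in the minimal mean field equilibrium. Path spaces carry the supremum norm,
and we use the continuous versions of the strategies.

\begin{thm}[Convergence]\label{thm:conv}
Under these assumptions, for all large $N$ the $N$-player game has exactly one
minimal equilibrium. In it, player $\ell$ has optimal arbitrage $e^{c_\ell}$,
the mean field value for her preference. If all the games start from $\mathbf x$
and are driven by the same $B$, then
\[
 \E[\cW_2^2(\mu^N,\mu)]\le\E[\cW_2^2(\nu^N,\nu)]\longrightarrow0.
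\]
\end{thm}

This is a counterpart of \cite[Theorems 5.1 and 5.2]{YI} for interaction through
the trading volume. We make no claim about the more general measure dependence
or the separate driving noises considered there.

\section{Discussions}\label{sec:disc}

Under Assumption~\ref{as}, competition determines how much capital the investors
need, and it affects prices through the single number $\kappa$. It does not move
the investors away from the market portfolio. A model with $u<e^c$ must
therefore give up some part of Assumption~\ref{as}. The volatility-stabilized
market in \cite[Example 4.2]{YI} does so, because its diffusion coefficient is
of order $\sqrt{x_i}$ near the face $x_i=0$. For complete markets of this kind,
\eqref{eq:mobius} reduces the game to finding the single-investor quantity $h$
in the market that the investors produce. We do not address the existence of
such equilibria.

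\appendix
\section{Proofs}

\subsection{The main theorem}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:bdry}]
Write the system as $dY=A(Y)\,dt+\Sigma(Y)\,dB$. Extend $A$ and $\Sigma$ to
Lipschitz functions on $\R^{2n}$, first by continuity to $\overline D$ and then
by projection onto $\overline D$. Solutions depend continuously in $L^2$ on the
initial point, so the solution from any $y\in\overline D$ stays in
$\overline D$.

Suppose that $y_j=0$. As $t\downarrow0$, the estimate $\E|Y(t)-y|^2=O(t)$ and
It\^o's isometry give
\[
 \E[Y_j(t)]=tA_j(y)+O(t^{3/2}),\qquad \E|Y_j(t)-\Sigma_j(y)B(t)|=O(t).
\]
Since $Y_j\ge0$, the first relation gives $A_j(y)\ge0$ and $\E|Y_j(t)|=O(t)$.
The second then gives $\E|\Sigma_j(y)B(t)|=O(t)$. This expectation is a positive
constant times $|\Sigma_j(y)|\sqrt t$, so $\Sigma_j(y)=0$.

Now compare any $y\in D$ with the point obtained by setting its $j$th coordinate
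to zero. The Lipschitz condition gives $|\Sigma_j(y)|\le Cy_j$ and
$A_j(y)\ge-Cy_j$.
\end{proof}

The next two proofs use the same localization. For a market system $Y$ and
$k>f(Y(0))$, put
\[
 f(y)=\sum_{j=1}^{2n}\big(y_j^2+y_j^{-1}\big),\qquad
 \rho_k=\inf\{t\le T:f(Y(t))\ge k\},
\]
with $\inf\emptyset=\infty$. The set $\{f\le k\}$ is compact in $D$, so the
continuous functions $\beta,\sigma,\theta$ are bounded up to time $\rho_k$.
Almost surely, $\rho_k=\infty$ for all large $k$.

\begin{proof}[Proof of Proposition~\ref{prop:bench}]
For an $\mathbb F^{MF}$-progressive $H$ with $\E\int_0^T|H|^2dt<\infty$,
\[
 \E\Big[\int_0^tH\,dB\Bigm|\cF_T^B\Big]=\int_0^t\E[H(r)\mid\cF_r^B]\,dB(r),
\]
and likewise with $dr$ in place of $dB$. For simple $H$ this holds because the
type is independent of $B$, and it extends by $L^2$ approximation. Apply it to
the first equation in \eqref{eq:V}, stopped at $\rho_k$. The integrands are
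square-integrable, since $\E[v^2]<\infty$ and $\pi,\beta,\sigma$ are bounded up
to $\rho_k$. Letting $k\to\infty$, we obtain
$d\overline V=\cZ'(\beta\,dt+\sigma\,dB)$. Since also
$dX=\cX'(\beta\,dt+\sigma\,dB)$, we get $d\cV=\cV\,\Pi'(\beta\,dt+\sigma\,dB)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mart}]
Let $C$ bound all the $|\eta_j|$. By \eqref{eq:Y} and It\^o's formula, for real
$p$,
\[
 d(LY_j^p)=LY_j^p\Big[(p\eta_j-\theta')\,dB+\tfrac12p(p-1)|\eta_j|^2\,dt\Big].
\]
The cases $p=2$ and $p=-1$ show that $e^{-C^2t}Lf(Y)$ is a nonnegative local
supermartingale, hence a supermartingale. The case $p=1$ shows that $LY_j$ is a
stochastic exponential whose integrand is bounded up to $\rho_k$. Therefore
\[
 Y_j(0)=\E[L(T)Y_j(T);\,\rho_k>T]+\E[L(\rho_k)Y_j(\rho_k);\,\rho_k\le T].
\]
At time $\rho_k\le T$ we have $Y_j\le\sqrt k=f(Y)/\sqrt k$. So the last term is
at most $e^{C^2T}f(Y(0))/\sqrt k$. Letting $k\to\infty$ gives
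$\E[L(T)Y_j(T)]=Y_j(0)$, and the supermartingale $LY_j$ is a martingale. It
remains one in $\mathbb F^{MF}$, because the type is independent of $B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:best}]
By Proposition~\ref{prop:bench}, $J_t(\Pi)=e^c$. Let $\widetilde\pi\in\mathbb A$
and $w=J_t(\widetilde\pi)$. By \eqref{eq:V}, $L\widetilde V$ is a positive local
martingale, hence a supermartingale. With \eqref{eq:target} and
Lemma~\ref{lem:mart}, this gives
\[
 wL(t)\cV(t)\ge w\,\E[L(T)\widetilde V(T)\mid\cF_t^{MF}]
 \ge e^c\,\E[L(T)\cV(T)\mid\cF_t^{MF}]=e^cL(t)\cV(t).
\]
So $w\ge e^c$. If $w=e^c$, then $L(\widetilde V-\cV)$ is a supermartingale on
$[t,T]$ that starts at zero and ends nonnegative, so it vanishes. Comparing the
$dB$ terms of $\widetilde V=\cV$ gives $\widetilde\pi'\sigma=\Pi'\sigma$ a.e.
Since $\sigma$ is invertible, $\widetilde\pi=\Pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]\leavevmode
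\begin{enumerate}
\item\textbf{Uniqueness.}
In any equilibrium $\pi=\Pi$, by Theorem~\ref{thm:best}. Since $\Pi$ is
$\mathbb F^B$-adapted, \eqref{eq:consistent} gives $\cZ=\overline V\Pi$ for
almost every $t$, and then for all $t$ by continuity. By \eqref{eq:bench},
\[
 \delta\cX+(1-\delta)\cZ=\cV\,\Pi
 =\delta X\Pi+(1-\delta)\overline V\Pi=\delta X\Pi+(1-\delta)\cZ.
\]
As $\delta>0$, we conclude that $\Pi=\cX/X=\mathbf m$. Hence $dV/V=dX/X$, which
gives \eqref{eq:sol}. Equation \eqref{eq:X} becomes \eqref{eq:closed}, whose
coefficients are Lipschitz. Pathwise uniqueness determines $\cX$, and with it
$\cZ$, $V$ and $\mu$.

\item\textbf{Existence.}
Solve \eqref{eq:closed} on $\R^n$ with the extended coefficients. Until $\cX$
leaves $\R_+^n$,
\[
 d\log X_i=\big(\beta_i-\tfrac12|\sigma_i|^2\big)dt+\sigma_i\,dB,
\]
where $\beta_i\ge-C$ and $|\sigma_i|\le C$ by Lemma~\ref{lem:bdry}. So no $X_i$
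reaches zero in finite time. Then $(\cX,\kappa\cX)$ is a market system, with
$\eta_i=\eta_{n+i}=\sigma_i$. Its trading volume is generated by
$(v,\mathbf m)$, and its benchmark portfolio is $\mathbf m$. By
Theorem~\ref{thm:best}, this is an equilibrium.

\item\textbf{Least capital.}
Since $u(T)=e^c$, an equilibrium is minimal exactly when $v=e^c\cV(0)$, where
$\cV(0)=\delta x_0+(1-\delta)\E[v]$. Taking expectations gives
$(1-q)\cV(0)=\delta x_0$. This forces $q<1$ and $v=\lambda e^cx_0$. Conversely,
if $q<1$, this $v$ satisfies $v=e^c\cV(0)$. It is square-integrable exactly when
$e^c$ is. Part (ii) now follows from part (i).\qedhere
\end{enumerate}
\end{proof}

\subsection{Complete markets and finite player games}\label{app:more}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
(i) The processes $LX$ and $LV$ are supermartingales, so $L(T)\cV(T)$ is
integrable. The positive martingale $P(t)=\E[L(T)\cV(T)\mid\cF_t^B]$ has a
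representation $dP=P\phi'dB$ with $\int_0^T|\phi|^2dt<\infty$. By \eqref{eq:V},
the strategy $(\sigma')^{-1}(\phi+\theta)$ with capital $e^cP(0)$ has wealth
$e^cP/L$, and so reaches $e^c\cV(T)$. Minimality gives $v\le e^cP(0)$. Thus the
supermartingale $LV-e^cP$ starts nonpositive and ends nonnegative, and therefore
vanishes.

In particular $V(T)=e^c\cV(T)$. Averaging over the type gives
$(1-q)\cV(T)=\delta X(T)$. Hence $q<1$, $P=\lambda LhX$ and
$V=\lambda e^chX$. Averaging once more gives
$\cV=\delta X+q\lambda hX=\lambda(1-q+qh)X$, which proves \eqref{eq:mobius}.

(ii) On $[0,1]$, the derivative of $h\mapsto h/(1-q+qh)$ is
$(1-q)/(1-q+qh)^2\le1/(1-q)$. Since $h(0)=\E[\widehat X(T')]/x_0$, relations
\eqref{eq:mobius} and \eqref{eq:stable} give
\[
 \|U^1-U^2\|\le\frac{\Lambda}{1-q}\,\|U^1-U^2\|.
\]
The norm is at most $1$, so it is zero. If the markets agree, then so do $h$ and
$X$, and hence so does $V$.
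\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
The $N$-player game is the game of Definition~\ref{def:mfe} with a type that is
uniform on $\{1,\dots,N\}$. Its constants $q_N,\lambda_N,\kappa_N$ converge to
$q,\lambda,\kappa$. Once $q_N<1$, Theorems~\ref{thm:best} and \ref{thm:main}
give the first two claims. They also give $V^\ell=\lambda_Ne^{c_\ell}X^N$ and
$\pi^\ell=\mathbf m^N$, where $\cX^N$ solves \eqref{eq:closed} with $\kappa_N$
in place of $\kappa$.

For $g=b$ or $g=s$ we have
\[
 |g(x,\kappa_Nx)-g(\widetilde x,\kappa\widetilde x)|
 \le C(1+\kappa_N)|x-\widetilde x|+C|\kappa_N-\kappa|\,|\widetilde x|.
\]
Since $\E\|\cX\|^2<\infty$, the inequalities of Doob and Gr\"onwall give
$\E\|\cX^N-\cX\|^2=O(|\kappa_N-\kappa|^2)$.

Let $(a_N,a)$ be independent of $B$ and be an optimal coupling of the empirical
law of the numbers $\lambda_Ne^{c_\ell}$ with the law of $\lambda e^c$. Then
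$\E|a_N-a|^2\to0$. Given $B$, the pairs $(a_NX^N,\mathbf m^N)$ and
$(aX,\mathbf m)$ have laws $\nu^N$ and $\nu$. Thus
\[
 \E[\cW_2^2(\nu^N,\nu)]\le2\,\E[a_N^2]\,\E\|X^N-X\|^2
 +2\,\E|a_N-a|^2\,\E\|X\|^2+\E\|\mathbf m^N-\mathbf m\|^2.
\]
The first two terms tend to zero. The variable $\|\mathbf m^N-\mathbf m\|$ is
bounded, and it tends to zero in probability because $\min_tX(t)>0$. So the
third term tends to zero as well. Finally, passing to the wealth marginals does
not increase $\cW_2$.
\end{proof}

\end{document}
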